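\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Snapback repellers and universal maps in the duopoly model of Kopel:\\ A study based on rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A snapback repeller implies Li--Yorke chaos, but it does not tell us which attractors a model has. Our first objective is to study the attractors that accompany the creation of a snapback orbit. Consider a smooth two-parameter family of planar maps in which a repelling focus acquires a snapback orbit through a fold, and assume that the rotation angle of the focus has nonzero derivative along the bifurcation curve. We prove that nearby there are open sets of parameters in which a residual subset gives universal maps. The rescaled iterates of one such map approximate every composition of plane diffeomorphisms and folds. Our second objective is Kopel's duopoly. For every fixed pair of adjustment speeds except $(1,1)$, we obtain such an open set of externality parameters, with all the orbits involved having positive outputs. Each of its universal maps has infinitely many stable cycles, infinitely many hyperbolic strange attractors, and infinitely many ergodic absolutely continuous invariant measures with two positive Lyapunov exponents. For the speeds $(1,1)$ no map is universal. In general one externality parameter is taken large; for speeds close to $(1,1)$ both can be taken below $4$.
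\end{abstract}

\section{Introduction}

An old question of oligopoly theory is what happens in the long run when firms repeatedly adjust their outputs toward their best responses. A standard test case is the duopoly of Kopel \cite{Kopel},
\begin{equation}\label{eq:kopel}
\left\{\begin{aligned}
x(t+1)&=(1-\rho_1)x(t)+\rho_1\mu_1\,y(t)(1-y(t)),\\
y(t+1)&=(1-\rho_2)y(t)+\rho_2\mu_2\,x(t)(1-x(t)).
\end{aligned}\right.
\end{equation}
Here $x,y$ are the outputs, $\rho_1,\rho_2\in(0,1]$ are the adjustment speeds, and $\mu_1,\mu_2>0$ are the externality parameters. The speeds $(1,1)$ give the best response dynamics.

Agiza \cite{Agiza} studied stability and bifurcations in the symmetric model, and Bischi and Kopel \cite{BK} described the basins of its equilibria. Wu et al.\ \cite{Wu} and C\'anovas and Mu\~noz-Guillermo \cite{CM} detected positive topological entropy with the help of a computer. Li, Chen, Niu and Huang \cite{LCNH} proved by symbolic computations that the origin is a snapback repeller for $\rho_i=5/32$ and $\mu_i=59$, which gives Li--Yorke chaos by Marotto's theorem \cite{Marotto}. However, the trajectory that they computed at these parameters appears to diverge, and the strange attractors that they displayed at other parameters were found numerically. This leads us to ask what snapback repellers imply about attractors.

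Gardini et al.\ \cite{Gardini} explained that snapback orbits are created when a homoclinic orbit passes through a critical point. The corresponding event for diffeomorphisms is a homoclinic tangency. Newhouse \cite{Newhouse} and Robinson \cite{Robinson} showed that unfolding a dissipative tangency produces infinitely many sinks for residual subsets of parameter intervals. Bonatti and D\'iaz \cite{BD2} and Turaev \cite{Turaev} found locally generic \emph{universal} diffeomorphisms, whose iterates, in suitable coordinates, approximate all orientation-preserving diffeomorphisms of a ball. Mints and Turaev \cite{MT} recently obtained non-invertible limits as well. These universality theorems use perturbations in an infinite-dimensional space of maps, so they give no information on a prescribed model with a few parameters. For finite-parameter families, Berger and Biebler \cite{BB} constructed wandering domains using five parameters, and Berger \cite{Berger} obtained physical measures with one positive Lyapunov exponent for H\'enon-like endomorphisms.

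The first goal of this paper is a universality theorem inside a given two-parameter family. We prove that a non-degenerate snapback bifurcation of a focus is accumulated by open sets of parameters in which a residual subset gives universal maps (Theorem \ref{thm:main}). The hypothesis concerns one orbit and one $2\times2$ determinant. The main new step is a rescaling that doubles the number of available parameters and can be repeated indefinitely.

The second goal is to verify the hypothesis for map \eqref{eq:kopel}. We do so for \emph{every} fixed pair of speeds other than $(1,1)$, at a positive Nash equilibrium and along an orbit with positive outputs (Theorem \ref{thm:kopel}). One of $\mu_1,\mu_2$ is large in the general construction, and both can be below $4$ if the speeds are close to $(1,1)$. Under best responses there are only finitely many stable cycles. In contrast, any amount of inertia of either firm allows a single market to have infinitely many periodic, chaotic and hyperchaotic regimes, each reached from a set of initial outputs of positive area.

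Section 2 locates snapback bifurcations in Kopel's model. Section 3 studies the rescaled iterates near such a bifurcation. Section 4 shows that these bifurcations are dense in some open sets and proves the main theorems. Section 5 treats hyperchaos, and Section 6 concludes.

\section{Equilibrium Analysis}

Let $F_\mu$ be a $C^\infty$ family of maps from an open subset of $\R^2$ to $\R^2$, with $\mu$ in an open subset of $\R^2$. A \emph{repelling focus} is a fixed point $E(\mu)$ with eigenvalues $\lambda e^{\pm i\theta}$, where $\lambda>1$ and $0<\theta<\pi$. A \emph{fold} is a point at which the map takes the form
$$\Phi(x,y)=(x^2,y)$$
in suitable local coordinates of the source and the target.

\begin{definition}\label{def:sb}
We call $\mu_0$ a \emph{snapback bifurcation point} if $F_{\mu_0}$ has a repelling focus $E$ and an orbit $(z_t)_{t\in\mathbb Z}$ such that
\begin{enumerate}
\item $z_t\to E$ as $t\to-\infty$, and $z_l=E$ for some $l>0$;
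\item $z_0$ is a fold, and $\det DF_{\mu_0}(z_t)\ne0$ for $t\neq0$;
\item $d\sigma\wedge d\theta\neq0$ at $\mu_0$, where $\sigma(\mu)$ is the signed distance from $E(\mu)$ to the image under $F_\mu^l$ of the critical curve near $z_0$.
\end{enumerate}
\end{definition}

The distance may also be measured at any time $1\le t\le l$, from the continuation of $z_t$ as a preimage of $E$. This only multiplies $\sigma$ by a nonvanishing smooth function.

\begin{proposition}\label{prop:kopel}
Fix $(\rho_1,\rho_2)\ne(1,1)$ and regard \eqref{eq:kopel} as a family with parameter $(\mu_1,\mu_2)$.
\begin{enumerate}
\item[(a)] Its restriction to $(0,\infty)^2$ has a snapback bifurcation point.
\item[(b)] If $(\rho_1,\rho_2)$ is close to $(1,1)$, its restriction to $(0,1)^2$ has one with $\mu_1,\mu_2<4$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $a=1-\rho_1$ and $b=1-\rho_2$. The Jacobian matrix has constant trace $a+b>0$. At a focus with determinant $\Det$ we have $\cos\theta=(a+b)/(2\sqrt{\Det})$. Hence the third condition is equivalent to $d\sigma\wedge d\Det\ne0$.

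(a) After exchanging the firms if necessary, assume $a>0$. With $k=\rho_1\mu_1$ and $\varepsilon=1/(\rho_2\mu_2)$, the relation $(x',y')=F(x,y)$ reads
\begin{equation}\label{eq:implicit}
ky(1-y)=x'-ax,\qquad x(1-x)=\varepsilon(y'-by).
\end{equation}
At $(k,\varepsilon)=(4,0)$ it is satisfied by consecutive terms of the sequence $\dots,E,E,z_{-1},z_0,z_1,E,E,\dots$, where
$$E=\Bigl(1,\tfrac{1-\sqrt a}2\Bigr),\quad z_{-1}=\Bigl(1,\tfrac{1+\sqrt{1+a}}2\Bigr),\quad z_0=\Bigl(0,\tfrac12\Bigr),\quad z_1=\Bigl(1,\tfrac{1+\sqrt a}2\Bigr).$$
By the implicit function theorem, $E$ continues as a fixed point, and the inverse branches with values near $E$ and $z_{\pm1}$ are analytic in $(x',y',k,\varepsilon)$. For $\varepsilon=0$ the second iterate of the branch fixing $E$ is constant. So the iterates of this branch converge to $E$ on a neighborhood that does not depend on $(k,\varepsilon)$ near $(4,0)$.

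Near $z_0$ the second equation in \eqref{eq:implicit} gives $x=x(y,y',\varepsilon)=O(\varepsilon)$. For $\varepsilon>0$ use $(y,y')$ as coordinates of the source. Then $x'=ky(1-y)+a\,x(y,y',\varepsilon)$ has a non-degenerate maximum $k/4+O(\varepsilon)$ in $y$, so the critical points are folds. We may take $\sigma=k/4-1+O(\varepsilon)$, which is analytic in $(k,\varepsilon)$. Along the curve $\sigma=0$ we obtain the required orbit, and
$$\Det=ab+\varepsilon^{-1}\bigl(4\sqrt a+O(\varepsilon)\bigr).$$
For small $\varepsilon>0$, therefore, $E$ is a repelling focus and $\Det$ has nonzero derivative along the curve. The first coordinate of $z_0$ equals $\varepsilon(1+\sqrt a-b+o(1))/2>0$. All other coordinates are close to the positive numbers displayed above.

(b) First let the speeds be $(1,1)$, so that $F(x,y)=(f(y),g(x))$ with logistic maps $f,g$. For $\mu_1=\mu_2=\mu$ near $4$ there are two foci off the diagonal, both with $\Det=\mu^2-2\mu-4$. They are interchanged by exchanging the firms. Thus one of them, $E=(x^*,y^*)$, has $\partial\Det/\partial\mu_2\ne0$ at $(4,4)$.

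Take $z_0=(x^*,1/2)$. This is a fold, and $z_1=(\mu_1/4,y^*)$. The backward orbit of $z_0$ under the branch fixing $E$ converges to $E$ through regular points, at $(4,4)$ and hence nearby. Pull $y^*$ back $j$ times by the inverse branch of $g\circ f$ fixing $0$, and then by the inverse branch of $g$ sending $0$ to $1$. The result $\zeta_j(\mu)<1$ tends to $1$ in $C^1$ near $(4,4)$. The orbit of $z_0$ lands on $E$ when $\sigma=\mu_1/4-\zeta_j(\mu)$ vanishes. For large $j$ this curve has points with $\mu_1,\mu_2<4$ and $d\sigma\wedge d\Det\neq0$. All these properties persist under a small change of the speeds.
\end{proof}

\section{Rescaled Iterates}

\subsection{Preliminaries}

A \emph{rescaled iterate} of $F$ is a map $A^{-1}\circ F^N\circ A$, where $A$ is an invertible affine map and $N\ge1$. It is defined where the corresponding orbit stays in the domain of $F$. Unless stated otherwise, convergence of maps means $C^\infty$ convergence on compact sets, with domains that exhaust the plane. Let $\cS$ be the closure of the set of all finite compositions of $C^\infty$ diffeomorphisms of $\R^2$ and the fold $\Phi$.

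\begin{definition}
A map $F$ is \emph{universal} if every element of $\cS$ is a limit of rescaled iterates of $F$.
\end{definition}

We shall use the \emph{Mira maps}
$$M_{c,\beta}(x,y)=(y,\;x^2+c+\beta y),$$
the Chebyshev polynomial $T(x)=x^2-2$, and the derivatives of its iterates at the critical value,
$$D_0=1,\qquad D_i=-4^i\quad(i\ge1).$$
The next lemma follows the method of Anders\'en and Lempert \cite{AL}; see \cite{Turaev,CD} for related real versions.

\begin{lemma}\label{lem:semigroup}
Compositions of affine maps and $\Phi$ are dense in $\cS$.
\end{lemma}

\begin{proof}
Their closure $\cS_0$ is a semigroup. Let $\mathfrak g$ be the set of smooth vector fields $V$ for which there are $g_\varepsilon\in\cS_0$ with $(g_\varepsilon-\mathrm{id})/\varepsilon\to V$ as $\varepsilon\to0$ from both sides. It is a closed linear space. If $V\in\mathfrak g$ is complete, its flow lies in $\cS_0$ by Euler's method, and therefore preserves $\mathfrak g$. Linear changes of coordinates also preserve $\mathfrak g$.

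The space $\mathfrak g$ contains the affine fields, $x^2\partial_x$ and $y^2\partial_y$. Suppose $x^k\partial_y\in\mathfrak g$ with $k\ge1$. The shear $(x,y+x^k)$ takes $x^2\partial_x$ to $x^2\partial_x+kx^{k+1}\partial_y$, so by induction all $x^k\partial_y$ belong to $\mathfrak g$. The same shear takes $y^2\partial_y$ to $(y-x^k)^2\partial_y$. Hence $\mathfrak g$ contains $x^ky\,\partial_y$, whose divergence is $x^k$. Powers of linear forms span all polynomials. It follows that $\mathfrak g$ contains all polynomial Hamiltonian fields and fields with any polynomial divergence. So it contains all polynomial fields and, being closed, all smooth fields.

An orientation-preserving diffeomorphism of $\R^2$ is isotopic to the identity. On a compact set it is thus a limit of compositions of flows of compactly supported fields. A reflection deals with the other orientation.
\end{proof}

\subsection{What is seen near a snapback bifurcation?}

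Mira maps are known as limits of return maps near some homoclinic tangencies in higher dimensions \cite{Tatjer,GST}. A similar computation applies here.

\begin{proposition}\label{prop:mira}
Let $\mu_0$ be a snapback bifurcation point. There are local diffeomorphisms $(c,\beta)\mapsto\mu^{(n)}(c,\beta)$, converging to the constant $\mu_0$, and rescaled iterates of $F_{\mu^{(n)}(c,\beta)}$ that converge to $M_{c,\beta}$ jointly in $(x,y,c,\beta)$.
\end{proposition}

\begin{proof}
Use $\mu=(\sigma,\theta)$ as coordinates, with $\mu_0=(0,\theta_0)$. A repelling focus has no resonances. So there is a chart around $E$, smooth also in $\mu$, in which $F_\mu$ is $L=\lambda R_\theta$, where $R_\theta$ is a rotation \cite{Sternberg}. Some iterate $P$ of $F_\mu$ takes a point of the backward orbit in this chart to $E=0$ when $\mu=\mu_0$, and has a fold there.

Parametrize the critical curve of $P$ by $q(s,\mu)$, so that $v=P(q)$ has unit tangent $\tau=\partial_sv$ and $v(0,\mu)=\sigma\tau^\perp$. Let $e(s,\mu)$ be a unit vector in $\ker DP(q)$. Then
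$$P(q+\xi e+\eta e^\perp)=v+\bigl(B\eta+O(\xi^2+\eta^2)\bigr)\tau+\bigl(A\xi^2+O(|\xi\eta|+\eta^2+|\xi|^3)\bigr)\tau^\perp,$$
with $AB\ne0$. Put
$$\Lambda=\lambda^n,\quad S_1=(AB\Lambda^2)^{-1},\quad S_2=(AB^2\Lambda^3)^{-1},\quad \omega=n\theta+\arg\tau-\arg e.$$
Choose integers $k_n$ with $2\pi k_n/n\to\theta_0$, and impose
\begin{equation}\label{eq:close}
v=L^{-n}(q+cS_2e^\perp),\qquad \frac{\omega}{n}=\frac{2\pi k_n}{n}+\frac{\beta}{nB\Lambda}.
\end{equation}
These three equations in $(s,\sigma,\theta)$ converge in $C^\infty$ to the regular system $v=0$, $\theta=\theta_0$. They have a solution tending to $(0,0,\theta_0)$, whose derivatives in $(c,\beta)$ are exponentially small. The solutions form a piece of the surface $\langle L^nv-q,e\rangle=0$, with coordinates $(c,\beta)$. The $s$-derivative of $\langle L^nv-q,e\rangle$ there is asymptotic to $\Lambda$, so the projection to $\mu$ is a local diffeomorphism.

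Set $\xi=S_1X$ and $\eta=S_2Y$. Since $\Lambda BS_2=S_1$ and $\Lambda AS_1^2=S_2$, equations \eqref{eq:close} turn $L^n\circ P$ into
$$(X,Y)\mapsto(Y,\;X^2+c+\beta Y)+O(\Lambda^{-1}),$$
and all derivatives of the error tend to zero. Replacing the linearizing chart by its affine part at $q$ adds an error $O(S_1^2/S_2)=O(\Lambda^{-1})$.
\end{proof}

\subsection{Doubling the number of parameters}

Let $\cL$ be the closure of the set of rescaled iterates of Mira maps. It is invariant under iteration and affine conjugacy. Thus any family contained in $\cL$ may be rescaled again. In the next proof, half of the new parameters come from the old ones. The other half come from the choice of an itinerary and take only a dense set of values. They become continuous parameters because $\cL$ is closed.

\begin{proposition}\label{prop:double}
Let $K\ge1$. If every composition of $K$ Mira maps belongs to $\cL$, then so does every composition of $2K$ Mira maps.
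\end{proposition}

\begin{proof}
We are given the recurrences
\begin{equation}\label{eq:rec}
x_{t+2}=x_t^2+c_t+\beta_tx_{t+1}
\end{equation}
with $K$-periodic coefficients. We have to obtain $2K$ steps of
\begin{equation}\label{eq:target}
U_{j+2}=U_j^2+\hat c_j+\hat\beta_jU_{j+1}
\end{equation}
with arbitrary coefficients. The index $j$ is taken modulo $2K$.

\emph{Step 1: an approximate orbit.} Choose $\xi_j>0$ in the dense set of numbers $\xi$ with $4^k\xi\equiv2\pi/3\pmod{2\pi}$ for all large $k$. Constants may depend on this choice. Let $n\equiv1\pmod{2K}$ be large, and put $m=2n-1$ and $\xi_{j,n}=\xi_j-2^{1-n}\pi/6$. Then $m\equiv1\pmod K$ and $2^{n-1}\xi_{j,n}\equiv\pi/2\pmod{2\pi}$.

Every time modulo $2Km$ can be written uniquely as $jm+2i$ with $1\le i\le m$. Define
$$\bar x_{jm+2i}=\phi_i(\xi_{j,n}),\qquad \phi_i(\xi)=\pm2\cos(2^{i-n}\xi),$$
with the minus sign only for $i=1$. Call the multiples of $m$ \emph{fold times}. At a fold time $\bar x_t=0$, and at all other times $\bar x_{t+2}=T(\bar x_t)$. Moreover,
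\begin{equation}\label{eq:neigh}
\bar x_{jm+2}=-2+4^{1-n}(\xi_j^2+o(1)),\qquad \bar x_{jm+2i+1}=2\cos(2^i\xi_{j-1,n})\quad(0\le i<n).
\end{equation}
The numbers $|\sin(2^{i-n}\xi_{j,n})|$ are bounded away from zero for $n\le i\le m$. Hence $|\phi_i'(\xi_{j,n})|\asymp4^{i-n}$ for $i\le n$ and $|\phi_i'(\xi_{j,n})|\asymp2^{i-n}$ for $i\ge n$. Since $\phi_{i+1}'=2\phi_i\phi_i'$, a product of $l$ successive factors $2\bar x_{jm+2i}$ with $1\le i<m$ has modulus at least $\mathrm{const}\cdot2^l$. For fixed $i$ we have $\Delta_{j,i}:=\prod_{l=1}^i2\bar x_{jm+2l}\to D_i$.

\emph{Step 2: choice of the coefficients.} Write $c_t=-2+4^{1-n}C_t$ and $\beta_t=4^{1-n}B_t$, with $(C,B)$ in a bounded subset of $\R^{2K}$. We seek $x_t=\bar x_t+d_t$ that vanishes at the fold times and satisfies \eqref{eq:rec} at all other times. This means
$$d_{t+2}=2\bar x_td_t+d_t^2+e_t,\qquad e_t=c_t+2+\beta_tx_{t+1}.$$
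Solve backward from the fold times. By the bound on products, the linear part has a uniformly bounded inverse in the supremum norm. The contraction principle gives a solution $d_t=O(4^{-n})$, continuous in $(C,B)$, with
\begin{equation}\label{eq:d}
d_{jm+2}=-\sum_{i=1}^{m-1}\frac{e_{jm+2i}}{\Delta_{j,i}}+O(16^{-n}).
\end{equation}

Let $r_j=\prod_{l\ge1}\xi_{j+2l}^{\,2^{-l}}$, so that $r_{j-2}^2=\xi_jr_j$. At the fold times we require
\begin{equation}\label{eq:jump}
c_{jm}+\beta_{jm}x_{jm+1}-x_{jm+2}=64^{1-n}\xi_jr_j\,\hat c_j .
\end{equation}
After multiplication by $4^{n-1}$, these equations converge uniformly, by \eqref{eq:neigh} and \eqref{eq:d}, to the linear system
\begin{equation}\label{eq:lin}
f_j(\xi_{j-1})=\xi_j^2,\qquad f_j(\eta)=\sum_{i\ge0}\frac{C_{j+2i}+2B_{j+2i}\cos(2^i\eta)}{D_i}.
\end{equation}
It has $2K$ equations and $2K$ unknowns. Assume that it is nonsingular, which will be arranged in Step 4. By Brouwer's theorem, \eqref{eq:jump} then has solutions $(C,B)$ converging to the solution of \eqref{eq:lin}.

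\emph{Step 3: rescaling.} Define a periodic sequence $s_t\ne0$ by $s_{t+2}=s_t^2$ at the fold times and $s_{t+2}=2x_ts_t$ at all other times. It exists and is unique, because the equations for $\log|s_t|$ form a nonsingular linear system and $s_{jm+2}>0$ determines the signs. At $\xi_{j,n}$ we have $\phi_1'\sim8\cdot4^{-n}\xi_j$ and $\phi_m'=-2^n$. Therefore
$$s_{jm+2i}=(1+o(1))\,8\cdot16^{-n}r_j\,\phi_i'(\xi_{j,n}),\qquad s_{jm+2}\sim64^{1-n}\xi_jr_j .$$
Write a general solution of \eqref{eq:rec} as $x_t+s_tX_t$, and put $\kappa_t=\beta_ts_{t+1}/s_{t+2}$. Then
$$X_{t+2}=\begin{cases}X_t^2+\hat c_j+o(1)+\kappa_tX_{t+1},& t=jm,\\[2pt] X_t+\dfrac{s_t}{2x_t}X_t^2+\kappa_tX_{t+1},&\text{otherwise}.\end{cases}$$
The sum of the coefficients $|s_t/2x_t|$ is $O(8^{-n})$. Also $\kappa_{jm+2i}=O(2^{-i})$ for $0\le i<n$, and $\kappa_{jm+2i}=O(8^{-n})$ for $n\le i<m$. Set $U_j=X_{jm}$. For bounded complex $(X_0,X_1)$ it follows that $X_{jm+2i+1}=U_{j+1}+o(1)$ when $0\le i<n$. Consequently the map $(X_0,X_1)\mapsto(X_{2Km},X_{2Km+1})$ converges, locally uniformly on $\mathbb C^2$, to $2K$ steps of \eqref{eq:target} with
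\begin{equation}\label{eq:beta}
\hat\beta_j=\lim_{n\to\infty}\sum_{i=0}^{n-1}\kappa_{jm+2i}=\frac{r_{j-1}}{2r_j\xi_j}\,f_j'(\xi_{j-1}).
\end{equation}
This limit belongs to $\cL$ for every choice of the $\hat c_j$. The right side of \eqref{eq:beta} is continuous in $(\xi_j)$ wherever \eqref{eq:lin} is nonsingular. As $\cL$ is closed, we may now drop the arithmetic condition on the $\xi_j$.

\emph{Step 4: every vector $(\hat\beta_j)$ occurs.} Let $\omega_j=0$ for $0\le j<K$ and $\omega_j=\pi$ for $K\le j<2K$. Let $k_j=2$ if $\omega_{j-1}=0$, and $k_j=1$ otherwise. For a large integer $H$ and a small $h>0$, take
$$\xi_j=2\pi Hk_j+\omega_j+h_j,\qquad |h_j|\le h.$$
The matrix of \eqref{eq:lin} does not depend on $H$. If all $h_j$ vanish, the left sides of equations $j$ and $j+K$ are $f_j(0)$ and $f_j(\pi)$ in some order, and $f_j(0)-f_j(\pi)=4B_j$. This determines $B$. It then determines $C$, since $\sum_{i\ge1}4^{-i}<1$. So the system is nonsingular for small $h$, and
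$$B_t=3\pi^2H^2\bigl(1+O(h)+O(1/H)\bigr)\quad\text{for all }t.$$
On the faces $h_{j-1}=\pm h$ of the cube we get
$$f_j'(\xi_{j-1})=-2B_j\sin\xi_{j-1}\pm\sum_{i\ge1}2^{1-i}B_{j+2i}\sin(2^ih).$$
Each summand with $2^ih\le1$ is at least $H^2h$, while all remaining terms together are $O(H^2h)$. Fix $h$ so small that the former dominate. By \eqref{eq:beta}, $\hat\beta_j\to\pm\infty$ uniformly on these faces as $H\to\infty$. The Poincar\'e--Miranda theorem shows that any given vector $(\hat\beta_j)$ is attained for large $H$.
\end{proof}

\begin{proposition}\label{prop:all}
We have $\cL=\cS$.
\end{proposition}

\begin{proof}
Mira maps lie in $\cS$, so $\cL\subset\cS$. By Proposition \ref{prop:double}, $\cL$ contains all compositions of $2^k$ Mira maps. Make a periodic substitution $U_j=p_jV_j+p_j'$ in \eqref{eq:target}. The leading coefficients become $p_j^2/p_{j+2}$, which can be given any nonzero values, and the $p'_j$ produce arbitrary linear terms. By closure, $\cL$ contains all compositions of $2^k$ maps
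$$(x,y)\mapsto(y,\;q(x)+\beta y),\qquad \deg q\le2.$$
Among these maps are $(y,x)$ and $(y,-x-y)$, of orders $2$ and $3$. So a composition of any length can be padded to length $2^k$. The semigroup that they generate contains all invertible affine maps and $\Phi$, and Lemma \ref{lem:semigroup} completes the proof.
\end{proof}

\section{Snapback Repellers and Universality}

\subsection{Persistence of snapback bifurcations}

So far, different elements of $\cS$ are approximated at different parameters. To approximate all of them at one parameter, we show that snapback bifurcation points are dense in an open set. The mechanism is a blender in the sense of Bonatti and D\'iaz \cite{BD1}. We build it near a product map, as Dujardin \cite{Dujardin} and Taflin \cite{Taflin} did in complex dynamics.

\begin{proposition}\label{prop:dense}
There is a nonempty bounded open set $\Omega\subset\R^2$ such that, for every family close enough to $(M_{c,\beta})$ in $C^\infty$ on a large compact set of $(x,y,c,\beta)$, the snapback bifurcation points are dense in $\Omega$.
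\end{proposition}

\begin{proof}
We work with $c$ near $-2$ and $\beta$ near $0$. The second iterate of $M=M_{c,\beta}$ is
$$X'=Q(X)+\beta Y,\qquad Y'=Q(Y)+\beta X',\qquad Q(x)=x^2+c.$$
Let $\alpha$ be the fixed point of $Q$ near $-1$. The continuation $E$ of $(\alpha,\alpha)$ is a repelling focus of $M$, with trace $\beta$ and determinant near $2$. Thus
\begin{equation}\label{eq:theta}
|\partial_\beta\theta|\ge\mathrm{const}>0,\qquad \partial_c\theta=O(\beta).
\end{equation}
On a neighborhood of $I=[-3/2,1/2]$, the iterates of the inverse branch $-\sqrt{x-c}$ converge to $\alpha$.

\emph{Step 1: a long cycle with a small multiplier.} This is the classical scaling of periodic windows \cite{EE}. Put $w(x)=\sqrt{x-c}$. On a complex neighborhood of $c=-2$, the functions $c+w^{p-1}(0)$ converge to $c+(1+\sqrt{1-4c})/2$, which has a simple zero at $-2$. Their values at $-2$ are $O(4^{-p})$. So they have real zeros $\gamma_p=-2+O(4^{-p})$. For $c=\gamma_p$ the point $0$ has period $p$, with orbit
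$$b_t=\pm2\cos(2^{t-p-1}\pi)+O(4^{-p})\qquad(1\le t\le p),$$
the minus sign occurring for $t=1$. The products $\Delta_t=\prod_{i=1}^t2b_i$ satisfy $|\Delta_t|\asymp4^t$ for $t<p$, and $\Delta_t\to D_t$. Let $\Lambda=\Delta_{p-1}<0$.

For $c=\gamma_p+C/\Lambda^2$, use the coordinate $Z=\Lambda x$ at time $0$ and $Z=\Lambda^2(x-b_t)/\Delta_{t-1}$ at time $t\geq1$. The first step is $Z^2+C$, and the others are $Z+O(4^{t-2p})Z^2+C/\Delta_t$. Hence $Q^p$ converges to $Z^2+2C/3$. At $C=-3$ this map sends $0$ in two steps to the fixed point $2$, with multiplier $4$, and the coincidence is broken with nonzero speed as $C$ varies.

For large $p$ we thus obtain a parameter $c_0$ and a fixed point $x_*(c)$ of $Q^p$ with multiplier $\nu=4+o(1)$, such that $Q^{2p}(0)-x_*(c)$ vanishes at $c_0$ with derivative $\ell\ne0$. The inverse branch of $Q^p$ fixing $x_*$ is $\psi(x)=-\sqrt{-w^{p-1}(x)-c}$. It maps $(\mathbb C\setminus\R)\cup(c,Q^p(0))$ holomorphically into itself. By the Schwarz lemma,
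\begin{equation}\label{eq:link}
\psi^k(\alpha)\to x_* .
\end{equation}

\emph{Step 2: an invariant class of curves.} The function $\chi(Y)=\sum_{t\ge0}T^t(Y)/D_t$ is continuous on $[-2,2]$, with $\chi(-1)=-2/3$ and $\chi(0)=1/3$. Choose finitely many iterated $T$-preimages $Y_i\in[-1,0]$ of $-1$ such that the values $\chi(Y_i)$ are $10^{-3}$-dense in $[-1/4,1/4]$. Let $\psi_i$ be the inverse branch of $Q^p$ near $I$ that first pulls back toward $\alpha$ and, in its last steps, follows the orbit of $Y_i$. As $p\to\infty$, $\psi_i$ converges in $C^1$ to the constant $Y_i$. On $\psi_i(I)$ we have $|(Q^t)'|=O(2^t)$ for $t\le p$.

Let $G=M^{2p}$, $c-c_0=O(\beta)$, and $u=(X-x_*(c))/(\beta\Lambda)$. For fixed $p$, expansion in $\beta$ gives
$$G(u,Y)=\bigl(\nu u+\chi_p(Y),\;Q^p(Y)\bigr)+O(\beta)\quad\text{in }C^1,\qquad \chi_p=\sum_{t<p}\frac{1+o(1)}{\Delta_t}\,Q^t,$$
where $o(1)$ refers to $p\to\infty$. On $\psi_i(I)$ the function $\chi_p$ is close to $\chi(Y_i)$, and its derivative is bounded independently of $p$.

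Call a graph $u=h(Y)$ over $I$ \emph{flat} if $|h|<1/20$ and $|h'|<10^{-3}$. Given a flat graph, choose $i$ with $|4h(0)+\chi(Y_i)|\le10^{-3}$. Take $p$ large and then $\beta$ small. A subarc of the graph near $Y=Y_i$ is then mapped by $G$ onto a flat graph, with both bounds improved by a factor $2$.

The critical line of $M$ is $X=0$. By the same expansion, $G^2$ maps an arc of this line near $\psi_1^2(I)$ onto a graph over $I$,
\begin{equation}\label{eq:cv}
\Gamma:\quad X=x_*(c)+\ell(c-c_0)+\beta\Lambda\tilde\chi(Y)+O(\beta^2+(c-c_0)^2),
\end{equation}
where $\tilde\chi'\to0$ as $p\to\infty$. Fix a large $p$. The curve $\Gamma$ is flat, with a margin, when $(c-c_0)/\beta$ lies in a suitable bounded open interval and $\beta$ is small. Let $\Omega$ be defined by this condition and by $\beta_0<\beta<2\beta_0$, with $\beta_0$ small. Once $\beta_0$ is fixed, these properties and the estimates below also hold for all sufficiently close families.

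\emph{Step 3: density.} Choose a small interval $V$ around $x_*(c_0)$, independent of $\beta_0$. The inverse branches $\Psi_i$ of $G$ that continue $\psi\times\psi_i$ are uniform contractions of $V\times I$ into itself. By \eqref{eq:link}, this rectangle contains a preimage $\zeta$ of $E$ whose orbit avoids the critical set, namely the continuation of some $(\psi^k(\alpha),\alpha)$.

Fix a parameter $\pi_0\in\Omega$. Repeated use of Step 2 gives a point of $\Gamma$ whose $G$-orbit stays in $V\times I$ and follows branches $i_1,i_2,\dots$. This point is the limit of the preimages
$$\zeta_n=\Psi_{i_1}\circ\dots\circ\Psi_{i_n}(\zeta)$$
of $E$. Keep these indices and let the parameter vary in $\Omega$. By uniform contraction, the parameter derivatives of $\zeta_n$ are bounded independently of $n$ and $\beta_0$. The first component of $\Psi_i$ is $\psi(X)+O(\beta)$ in $C^1$ with respect to $(X,Y,c)$. So the $c$-derivative of the first coordinate of $\zeta_n$ is $x_*'(c)+O(\beta)+o(1)$ as $n\to\infty$.

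Let $\sigma_n$ be the displacement in the $X$-direction from $\zeta_n$ to $\Gamma$. By \eqref{eq:cv},
$$\sigma_n(\pi_0)\to0,\qquad \partial_c\sigma_n=\ell+O(\beta)+o(1),\qquad \partial_\beta\sigma_n=O(1).$$
Thus $\sigma_n$ has zeros converging to $\pi_0$, and $d\sigma_n\wedge d\theta\ne0$ there by \eqref{eq:theta}. At such a zero a fold point near $\{0\}\times I$ is mapped to $E$, and its forward orbit meets no other critical point. Its backward orbit under the branch fixing $E$ is regular and converges to $E$. So these zeros are snapback bifurcation points.
\end{proof}

\subsection{Main theorems}

\begin{theorem}\label{thm:main}
Let $\mu_0$ be a snapback bifurcation point, in the sense of Definition \ref{def:sb}, of a $C^\infty$ two-parameter family $F_\mu$. Every neighborhood of $\mu_0$ contains a nonempty open set in which $F_\mu$ is universal for a residual set of parameters.
\end{theorem}

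\begin{proof}
For large $n$, the family $\tilde M$ of rescaled iterates given by Proposition \ref{prop:mira} satisfies the hypothesis of Proposition \ref{prop:dense}. The set $\Omega_n=\mu^{(n)}(\Omega)$ is open and close to $\mu_0$.

Let $\mathcal V$ be an open neighborhood of some $g\in\cS$. The set of $\mu\in\Omega_n$ for which $F_\mu$ has a rescaled iterate in $\mathcal V$ is open. We claim that it is dense. By Proposition \ref{prop:all}, some Mira map has a rescaled iterate in $\mathcal V$. So does every map close enough to it on a large disc. Apply Proposition \ref{prop:mira} to $\tilde M$ at any of its snapback bifurcation points. Such maps then occur as rescaled iterates of $\tilde M$ at arbitrarily close parameters. These points are dense in $\Omega$, and a rescaled iterate of a rescaled iterate is again one. This proves the claim.

Since the topology of $\cS$ has a countable base, Baire's theorem completes the proof.
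\end{proof}

\begin{corollary}\label{cor:sinks}
A universal map has infinitely many attracting periodic orbits. Its iterates have infinitely many hyperbolic attractors of Plykin type with pairwise distinct orbits.
\end{corollary}

\begin{proof}
There is a diffeomorphism supported in a disc with a Plykin attractor \cite{Plykin}. Place $k$ rapidly increasing powers of it in disjoint discs, so that the ranges of the positive Lyapunov exponent on the $k$ attractors are disjoint. Add $k$ sinks with distinct spectral radii. These features persist under $C^1$-small perturbations, so some iterate $F^N$ has them. Their exponents show that they lie on distinct $F$-orbits, and $k$ is arbitrary.
\end{proof}

\begin{theorem}\label{thm:kopel}
Fix $(\rho_1,\rho_2)\in(0,1]^2$.
\begin{enumerate}
\item If $(\rho_1,\rho_2)\ne(1,1)$, there is a nonempty open set of $(\mu_1,\mu_2)$ in which, for a residual subset, the restriction of map \eqref{eq:kopel} to $(0,\infty)^2$ is universal.
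\item If moreover $(\rho_1,\rho_2)$ is close to $(1,1)$, this open set can be chosen in $(0,4)^2$, and the quadrant can be replaced by $(0,1)^2$.
\item If $(\rho_1,\rho_2)=(1,1)$, map \eqref{eq:kopel} is never universal.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two statements follow from Proposition \ref{prop:kopel} and Theorem \ref{thm:main}. For the speeds $(1,1)$ the second iterate is a product of two quartic polynomials. By Fatou's theorem each has at most three attracting cycles. So the product has finitely many, and Corollary \ref{cor:sinks} excludes universality.
\end{proof}

\section{Hyperchaos}

Folds allow attractors that expand in both directions. We construct one in $\cS$, adapting Viana's skew products and his method of admissible curves \cite{Viana}.

\subsection{A model built from folds}

Identify the punctured plane with a cylinder by $(\vartheta,u)\mapsto e^{u+i\vartheta}$. Let $\cA$ be the set of smooth self-maps of the cylinder that can be approximated by elements of $\cS$ on every compact subset. It is closed under composition and limits. In this section $w(\vartheta)=\sin^2\vartheta$.

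\begin{lemma}\label{lem:model}
Let $n\ge1$, $N=2^n$, $\eta>0$, and let $d\geq2$ be a power of $2$. Put $P=-T^n/4$ and $W=(w/(w+\eta))^N$. Then $\cA$ contains
$$G(\vartheta,u)=\bigl(d\vartheta,\;W(d\vartheta)\,P(u+\tfrac12\cos\vartheta)\bigr).$$
\end{lemma}

\begin{proof}
Every map $(x,\,p(x)y-q(x)y^2)$ with smooth $p$ and smooth $q\ge0$ lies in $\cS$. For $q>0$ one completes the square, and the general case is a limit. We show that $\cA$ contains three kinds of maps.

(i) The maps $(\vartheta,a(\vartheta)u+b(\vartheta))$ with $a\ge0$. Indeed, a fiber-preserving map that is increasing with positive derivative on the fibers of a compact annulus extends to a diffeomorphism of the plane. The case $a\ge0$ is a limit of the case $a>0$.

(ii) The map $(2\vartheta,4u\cos^2\vartheta)$. The map $(2x^2-1,2xy)\in\cS$ doubles angles on the unit circle and multiplies $x^2+y^2-1$ by $4x^2$. Conjugate it by $u\mapsto\varepsilon u$ and let $\varepsilon\to0$.

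(iii) The map $(\vartheta,-wu^2)$. By scaling $u$ in the target, it suffices to obtain $(\vartheta,u-qu^2)$ on a compact annulus whenever $q\ge0$ and $q(\pi)=0$. For $\vartheta$ near $\pi$ the fiber maps are close to the identity. After composing with a diffeomorphism as in (i), we may therefore assume that $q$ is supported in the interior of a compact interval $J\subset(-\pi,\pi)$.

Take $R$ such that $\{|u|\le R\}$ contains the annulus and its image. For large $R'$ there is a smooth function $\varphi$ with $\varphi(y)=y^2$ for $y\ge-R$, $\varphi(y)=0$ for $y\le-R'$, and $\varphi'(y)\max q<1$ for $y\le0$. Extend $q|_J$ by zero to $\R$. The maps $g=(x,y-q(x)\varphi(y))$ and $(x,y-q(x)y^2)$ agree for $y\ge-R$, and both are diffeomorphisms of the lower half-plane. So they differ by a diffeomorphism of the source, and $g\in\cS$. Now move $\{|u|\le R\}$ by a diffeomorphism of the plane so that $(x,y)=(\vartheta,u)$ for $\vartheta\in J$, while the rest lies in $\{x\notin J\}\cup\{y\le-R'\}$. In this position $g$ is the required map.

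Alternating (iii) with translations gives $(\vartheta,-w^{N-1}T^n(u+\frac12\cos\vartheta))$. Iterating (ii) gives $(d\vartheta,\,u\,w(d\vartheta)/w(\vartheta))$. Between these two maps, multiply $u$ by the smooth nonnegative function
$$\frac{w(d\vartheta)^{N-1}}{4\,w(\vartheta)^{N-2}\,(w(d\vartheta)+\eta)^N}.$$
The result is $G$.
\end{proof}

\subsection{Two positive Lyapunov exponents}

We use the following result of Alves, Bonatti and Viana \cite[Theorem C and Corollary D]{ABV}.

\begin{lemma}\label{lem:abv}
Let a $C^2$ map $F$ send a compact region into its interior, and let $\delta(z)$ be the distance from $z$ to the critical set. Assume that $\|DF^{-1}\|$ and the local Lipschitz constants of $\log\|DF^{-1}\|$ and $\log|\det DF|$ are bounded by a constant times a negative power of $\delta$. Assume also that
\begin{enumerate}
\item the upper Birkhoff average of $\log\|DF^{-1}\|$ is at most $-1$ almost everywhere;
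\item for each $\varepsilon>0$ there is $\delta_0>0$ such that the upper Birkhoff average of $\mathbf 1_{\delta<\delta_0}|\log\delta|$ is at most $\varepsilon$ almost everywhere.
\end{enumerate}
Then almost every point lies in the basin of one of finitely many ergodic absolutely continuous invariant probability measures.
\end{lemma}

For a real-analytic map whose Jacobian is not identically zero, the bounds in terms of $\delta$ follow from the \L ojasiewicz inequality.

\begin{proposition}\label{prop:hyper}
There are $n$, $\eta$ and $C$ such that, for all large $d$, Lemma \ref{lem:abv} applies to every real-analytic map $F$ close enough to $G$ on $\{|u|\le1\}$. The Lyapunov exponents of the resulting measures satisfy $\chi_1\ge\log(d/2)$ and $1\le\chi_2\le C$.
\end{proposition}

\begin{proof}
The map $G$ sends $\{|u|\le1\}$ into $\{|u|\le1/2\}$. Below, $v$ ranges over $[-1/2,1/2]$.

\emph{Step 1: choice of $n$ and $\eta$.} Write $v+\frac12\cos\vartheta=2\cos t$ with $t\in[\pi/3,2\pi/3]$. If $\vartheta$ is uniformly distributed, the density of $t$ is bounded in $L^{3/2}$, uniformly in $v$. Since $|P'(2\cos t)|\ge2^{n-2}|\sin2^nt|$, H\"older's inequality shows that the mean of $\log|P'(v+\frac12\cos\vartheta)|$ is at least $n\log2-O(1)$. Fix $n$ so that this exceeds $5$.

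Both $W$ and $P'(vW+\frac12\cos\vartheta)$ are quotients of nonzero trigonometric polynomials of bounded degree, with coefficients continuous in $v$ and $\eta\geq0$. The mean of the logarithm of the modulus of such a polynomial is continuous in its coefficients. So we can fix $\eta>0$ such that the mean of $\log|W\cdot P'(vW+\frac12\cos\vartheta)|$ exceeds $4$ for all $v$. Let $k_0$ bound the orders of the zeros of $P'(vW+\frac12\cos\vartheta)$, and put $k=k_0+2N$.

\emph{Step 2: admissible curves.} For a small $\varepsilon>0$, call a graph $u=Y(\vartheta)$ \emph{admissible} if its domain has length in $[2\pi,2\pi+\varepsilon]$ and $\|Y-vW\|_{C^{k+1}}\le\varepsilon$ for some $v$. The image under $G$ of an admissible graph, or of a horizontal circle, is the graph of
$$W(\vartheta)\,P\bigl(Y(\vartheta/d)+\tfrac12\cos(\vartheta/d)\bigr).$$
The derivatives of the second factor are $O(1/d)$. For large $d$ the image can therefore be cut into admissible graphs. The same holds for $F$ close to $G$. Along these curves $F$ expands $\vartheta$ by at least $d/2$, and the distortion of all its iterates on the pieces tends to $1$ as $F\to G$.

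Put $J=d^{-1}\det DF$. For $F=G$ we have $J=W(d\vartheta)P'(u+\frac12\cos\vartheta)$. We use the standard sublevel estimate: if $f$ is bounded in $C^{k+1}$ on a bounded interval and $\max_{j\le k}|f^{(j)}|$ is bounded below, then $\{|f|<s\}$ has measure $O(s^{1/k})$. In particular, the mean of $\log|f|$ is continuous on such a class. So for small $\varepsilon$ and then large $d$, the mean of $\log|J|$ for $G$ exceeds $3$ on every admissible graph.

Fix $d$. On these graphs $J$ has zeros of order at most $k$, and the lower bound needed for the sublevel estimate is uniform by compactness in $C^k$. Hence, for $F$ close to $G$, uniformly over admissible graphs,
\begin{equation}\label{eq:sub}
\mathrm{Leb}\{|J|<s\}=O(s^{1/k}),
\end{equation}
and the mean of $\log|J|$ exceeds $2$ for every density close to the uniform one.

\emph{Step 3: Birkhoff averages.} On a horizontal circle, let $\mathcal F_i$ be the nested partitions into arcs that $F^i$ maps onto admissible graphs. Let $f$ be $\log|J|$ or $\log^+(s/|J|)$, and put $f_i=f\circ F^i$. By \eqref{eq:sub}, the $f_i$ are bounded in $L^4$. The image under $F^i$ of an element of $\mathcal F_{i+l}$ has length $O(2^{-l})$. On it, $f$ oscillates by $O(2^{-l/2})$ unless $|J|=O(2^{-l/2})$. Together with \eqref{eq:sub} this gives
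$$\|f_i-\mathbb E(f_i\mid\mathcal F_{i+l})\|_2=O(\varrho^{\,l})\quad\text{for some }\varrho<1.$$
The variables $f_i-\mathbb E(f_i\mid\mathcal F_i)$ thus have exponentially decaying correlations, and they obey the strong law of large numbers. The conditional expectations are means over admissible graphs. By Fubini's theorem, at almost every point the lower Birkhoff average of $\log|J|$ is at least $2$, and the upper Birkhoff average of $\log^+(s/|J|)$ is $O(s^{1/k})$.

Since $|J|=O(\delta)$, the second bound gives condition 2 of Lemma \ref{lem:abv}. In a flat metric in which the $u$-direction is short enough, $\|DF\|\le2d$. Then $\|DF^{-1}\|=\|DF\|/|\det DF|\le2/|J|$, which gives condition 1 and $\chi_2\ge1$. Horizontal expansion gives $\chi_1\ge\log(d/2)$. Finally $\chi_1+\chi_2\le\log d+\log\sup|J|$, and $\sup|J|$ is bounded independently of $d$.
\end{proof}

\begin{theorem}\label{thm:hyper}
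A real-analytic universal map has infinitely many ergodic absolutely continuous invariant probability measures with two positive Lyapunov exponents. In particular this holds for the universal Kopel maps of Theorem \ref{thm:kopel}, with measures supported in the open positive quadrant.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:model}, for each large $d$ Proposition \ref{prop:hyper} applies to some rescaled iterate of the map. Average one of the resulting measures along the orbit. The average is invariant and ergodic. It is absolutely continuous because the critical set of an analytic map with nontrivial Jacobian has measure zero. Both exponents remain positive, and their ratio is unchanged. This ratio tends to infinity with $d$, so infinitely many of the measures are distinct.
\end{proof}

\section{Concluding Remarks}

We proved that a non-degenerate snapback bifurcation of a focus in a smooth two-parameter family is accumulated by open sets of parameters in which a residual subset gives universal maps (see Theorem \ref{thm:main}). The class $\cS$ in this theorem cannot be enlarged. Indeed, the Mira family satisfies the hypothesis by Proposition \ref{prop:dense}, and all its rescaled iterates lie in $\cS$.

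In Kopel's model, universal maps occur for a given pair of speeds if and only if at least one firm adjusts with inertia (see Theorem \ref{thm:kopel}). They have infinitely many coexisting attractors with zero, one and two positive Lyapunov exponents (see Corollary \ref{cor:sinks} and Theorem \ref{thm:hyper}). Inertia enters through the trace $2-\rho_1-\rho_2$. When it is nonzero, the rotation angle at a Nash equilibrium varies with the externality parameters.

The construction gives no useful lower bounds on the sizes of the parameter sets or the basins, and we do not claim that the universal parameters have positive Lebesgue measure. It also uses $\mu_1$ and $\mu_2$ independently. The case $\mu_1=\mu_2$, and the nature of the large attractors displayed in \cite{LCNH}, are not settled here.

\end{document}
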